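# Sparse system identification by gradient descent from large multi-ridge penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-ridge regression gives each of $p$ parameters its own ridge penalty and tunes the penalties by gradient descent on a cross-validation criterion. We prove that this nonconvex procedure recovers sparse systems when it starts from large equal penalties and takes small steps. Suppose that $s$ parameters are nonzero, that the training Hessians have restricted isometry constant $\delta_k<\sqrt{1-s/k}$, and that the validation Hessians are sufficiently close to them on $k$-sparse vectors. Then the noise-free estimates converge to the true parameters, and early stopping gives stability to noise, even with fewer equations than parameters. For $k\ge 4s/3$ the threshold is asymptotically sharp and equals that of $\ell_1$ minimization. For stationary Gaussian ARX systems with noise variance $\sigma^2$ and spectrum bounded above and below, $N\gtrsim s\log^4p$ equations give squared error $O(\sigma^2s\log p/N)$ with high probability. If also the covariances decay, $N\gtrsim s\log^6p$, and the nonzero coefficients exceed $\sigma\log^2p/\sqrt N$ in magnitude, the mean squared error on a high-probability event has the oracle order $\sigma^2s/N$.

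*Keywords:* System identification, Multi-ridge regression, Bilevel optimization, Sparse recovery.

## 1. INTRODUCTION

A model with many candidate lags needs regularization if it is to be estimated from a short record. Ridge regression (Hoerl and Kennard (1970)) and LASSO (Tibshirani (1996)) use a single penalty, which also shrinks the coefficients that matter. Multi-ridge regression has one penalty per coefficient. Following Bengio (2000), Maroni et al. (2023, 2024) tune these penalties by gradient descent on a cross-validation criterion. They report nearly sparse estimates that are more accurate than those of LASSO.

Their motivation is an oracle that penalizes only the zero coefficients. Their theory gives consistency of an exact minimizer of the criterion in fixed dimension, a property that the unregularized estimators also have. It leaves open whether gradient descent comes close to the oracle. There are two obstacles: the criterion is nonconvex (Stephenson et al. (2021)), and with so many hyperparameters it can itself be overfitted (Lorraine et al. (2020)).

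General bounds for hyperparameter optimization, such as those of Bao et al. (2021), control the gap between validation and test loss but do not give sparse recovery. The closest guarantees concern gradient descent on a factorization of the coefficients (Vaškevičius et al. (2019); Li et al. (2021); Zhao et al. (2022)). These require nearly orthogonal regressors, with a restricted isometry constant $O(1/\sqrt s)$ or a similar coherence bound. Declèves et al. (2026) obtain the oracle rate for a limiting trajectory of that method under Gaussian design. For $\ell_1$ minimization, the sharp condition is $\delta_k<\sqrt{1-s/k}$ when $k\ge4s/3$ (Cai and Zhang (2014); see Zhang (2026) for LASSO).

This paper analyzes the iteration of Maroni et al. (2024), started from a large multiple of the identity, run with a small constant step, and stopped early when there is noise. No thresholding or sparsity penalty is added. We prove three results.

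- If training and validation Hessians are close on sparse vectors, the iteration recovers sparse parameters under the condition $\delta_k<\sqrt{1-s/k}$ (Theorem 1). For each fixed ratio $s/k\le3/4$, this threshold cannot be raised (Proposition 1).
- For Gaussian *Autoregressive with Exogenous Inputs* (ARX) systems with any fixed spectral condition number, it attains the rate $\sigma^2s\log p/N$ from $s\,\mathrm{polylog}(p)$ equations. With decaying covariances and coefficients slightly above the noise level, it attains the oracle rate $\sigma^2s/N$ (Theorem 2). In static regression, LASSO is known to keep a logarithmic factor even for strong signals (Bellec (2018)).
- Without noise, with a common training and validation loss, and under the same isometry condition, its path converges to a sequence of unpenalized fits as the initial penalty grows (Proposition 2).

The proof rests on two identities, for the second and fourth powers of the hyperparameters. Together they show that each fourth power is a budget, spent at a rate close to the squared residual correlation of its regressor. Comparing the budgets of true and false regressors resembles the counting argument of Bar-Yehuda and Even (1981). Axiotis and Sviridenko (2021) use a related idea in a thresholding algorithm that removes ridge penalties at random.

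## 2. PROBLEM SETTING

### 2.1 Data-generating system

Consider the system
$$y(i)=x_{\rm o}'(i)\theta_{\rm o}+e(i),\qquad \theta_{\rm o}\in\mathbb R^p,\quad p=n_{\rm a}+n_{\rm b},$$
with input $u$ and noise $e$. In the ARX structure, $x_{\rm o}(i)$ is the measured regressor
$$x(i)=[y(i-1),\dots,y(i-n_{\rm a}),u(i-1),\dots,u(i-n_{\rm b})]'.$$
In the *Output Error* (OE) structure, $x_{\rm o}(i)$ contains the noise-free outputs instead. Let $S$ be the support of $\theta_{\rm o}$, $s=|S|\ge1$, and $\beta=\min_{j\in S}|\theta_{{\rm o},j}|$.

The data are $N$ pairs $(x(i),y(i))$. Thus $N$ counts regression equations, and the initial samples needed to form $x(1)$ are assumed available.

### 2.2 Identification problem

On a set of $n$ data pairs, the ARX and OE losses are, respectively,
$$\frac1{2n}\sum_i(y(i)-x'(i)\theta)^2,\qquad \frac1{2n^2}\Big\|\sum_i z(i)(y(i)-x'(i)\theta)\Big\|^2,$$
where $z(i)$ is a vector of instruments. In both cases the negative gradient is $M(\theta_{\rm o}-\theta)+b$, with $M$ positive semidefinite:

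- **ARX structure:** $M=\frac1n\sum x(i)x'(i)$ and $b=\frac1n\sum x(i)e(i)$.
- **OE structure:** $M=\Xi\Xi'$ and $b=\frac1n\Xi\sum z(i)(y(i)-x'(i)\theta_{\rm o})$, where $\Xi=\frac1n\sum x(i)z'(i)$.

Section 3 uses only this form, so it applies to any convex quadratic losses.

### 2.3 Multi-fold cross-validation

Fix a partition of $\{1,\dots,N\}$ into $Q\ge2$ folds of equal size. Denote the pair $(M,b)$ by $(H_q,\zeta_q)$ on fold $q$, by $(G_q,\xi_q)$ on its complement, and by $(G_0,\xi_0)$ on all the data. Let $\Lambda=\operatorname{diag}(\lambda)$ and $K_q=G_q+\Lambda^2$. The penalty $\frac12\|\Lambda\theta\|^2$ gives the training and final estimates
$$\theta_q(\lambda)=K_q^{-1}(G_q\theta_{\rm o}+\xi_q),\qquad \hat\theta(\lambda)=K_0^{-1}(G_0\theta_{\rm o}+\xi_0).$$

Write $\langle\cdot\rangle$ for the average over $q=1,\dots,Q$, and $L_q$ for the loss on fold $q$. The criterion and the iteration are
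$$E(\lambda)=\langle L_q(\theta_q(\lambda))\rangle,\qquad \lambda^{t+1}=\lambda^t-h\nabla E(\lambda^t),\qquad \lambda^0=\ell\mathbf 1, \tag{1}$$
with $h,\ell>0$. Omitting the fold index on the left, define
$$\Delta=\theta_{\rm o}-\theta_q,\qquad r=G_q\Delta+\xi_q=\Lambda^2\theta_q,\qquad v=H_q\Delta+\zeta_q,$$
$$w=K_q^{-1}v,\qquad d=\Lambda^2w-r=v-r-G_qw.$$
Differentiating the equation for $\theta_q$ gives $\partial_jE=2\lambda_j\langle\theta_{q,j}w_j\rangle$. Hence
$$\lambda'\nabla E=2\langle w'r\rangle,\qquad \lambda_j^3\,\partial_jE=2g_j,\qquad g_j:=\langle r_j(r_j+d_j)\rangle. \tag{2}$$

## 3. BEHAVIOUR OF THE GRADIENT ITERATES

### 3.1 Sparse recovery

Norms without subscripts are Euclidean or spectral. The vector $b_V$ and the matrix $M_{VV}$ keep the entries indexed by $V$ and are zero elsewhere. For an integer $k$, consider the conditions
$$\|(G_q-I)_{VV}\|\le\delta\quad(0\le q\le Q),\qquad \|(H_q-G_q)_{VV}\|\le\varepsilon\quad(1\le q\le Q), \tag{3}$$
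for all $|V|\le k$. The noise level is
$$\nu=\max_{b\in\mathcal B}\max_{|V|\le k}\|b_V\|,\qquad \mathcal B=\{\xi_0,\dots,\xi_Q,\zeta_1,\dots,\zeta_Q\}.$$

Given $\eta\in(0,1)$, an index $j$ is *released* at the first time $t_j$ with $\lambda_j^{t_j}<\eta\ell$. Let $U_T$ be the union of $S$ and the indices released by time $T$.

**Theorem 1.** [Sparse recovery by gradient descent]

Fix $\delta\ge0$ and $\rho>0$ with $\delta^2+\rho<1$. There are constants $\eta,c_0\in(0,1)$ and $C_0$, depending only on $\delta$ and $\rho$, with the following property. Assume that:

- $s\le\rho k$, and (3) holds with $0<\varepsilon\le c_0$;
- $\ell^2\ge p/\varepsilon^2$ and $h\le c_0(\|\theta_{\rm o}\|+\nu)^{-2}$;
- $T\ge2$, and the rescaled time $\tau=8hT/\ell^4$ satisfies $\nu^2\tau\le c_0k$.

Then the iterates and estimates up to time $T$ are well defined, $|U_T|<k$, and
$$\|\hat\theta(\lambda^T)-\theta_{\rm o}\|^2\le C_0\frac k\tau, \tag{4}$$
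$$\|\hat\theta(\lambda^T)-\theta_{\rm o}\|^2\le C_0\Big(\max_{b\in\mathcal B}\|b_{U_T}\|^2+\frac{\varepsilon^2k}{\tau}+\frac{k}{\beta^2\tau^2}\Big). \tag{5}$$

If $\nu=0$, every $T\ge2$ is allowed, so $\hat\theta(\lambda^T)\to\theta_{\rm o}$. If $\nu>0$, stopping at $\tau$ of order $c_0k/\nu^2$ gives error $O(\nu)$. Bound (5) will give the oracle rate.

Centering (3) at the identity is only a normalization. Multiplying all losses by $c^2$ and $\lambda$ by $c$ preserves (1) and the estimates. If the eigenvalues of the blocks lie in an interval with endpoint ratio $\kappa$, one may therefore take $\delta=(\kappa-1)/(\kappa+1)$. The threshold then reads $k/s>(\kappa+1)^2/(4\kappa)$.

### 3.2 Auxiliary estimates

Fix $\rho_1\in(\rho,1-\delta^2)$ and put $a=1/\rho_1-1$. Since $a\rho<1-\rho$, we can choose $\eta$ so that
$$a\rho<(1-\eta^4)(1-\rho). \tag{6}$$
Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\delta$ and $\rho$, and not on $c_0$, which is chosen sufficiently small at the end. The first two assumptions of Theorem 1 are in force. In particular $\ell\ge1/c_0$, so we may assume $\eta\ell\ge2$.

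Fix a set $U\supseteq S$ with $|U|\le k$. Let $W$ be diagonal, with entries $1$ on $U$ and $\ell$ elsewhere. Define the dual norms
$$\|\vartheta\|_+=\|W\vartheta\|,\qquad \|\vartheta\|_-=\|W^{-1}\vartheta\|,$$
and the convex set $\Omega_U=\{\lambda:\lambda_j\ge\eta\ell/2\text{ for }j\notin U\}$. Also put
$$\nu_U=\max_{b\in\mathcal B}\|b_U\|+\varepsilon\nu,\quad B=\|\theta_{\rm o}\|+\nu,\quad m=\langle\|\Delta\|^2\rangle,\quad E_{\rm o}=\langle L_q(\theta_{\rm o})\rangle.$$
Every $b\in\mathcal B$ satisfies $\|b\|\le\sqrt p\,\nu\le\varepsilon\ell\nu$. Hence $\|b\|_-\le\nu_U\le2\nu$.

**Lemma 1.** [Estimates on $\Omega_U$]

Let $\lambda\in\Omega_U$, and let $M$ be any of the matrices $G_q,H_q$. Then every $K_q$ is invertible, and
$$\|M\vartheta\|_-\le C\|\vartheta\|_+,\qquad \vartheta'K_q\vartheta\ge c\|\vartheta\|_+^2,\qquad \|K_q^{-1}\vartheta\|_+\le C\|\vartheta\|_-, \tag{7}$$
$$\|\Delta\|_++\|r\|_-+\|v\|_-+\|w\|_+\le C(\|\Delta_U\|+\nu_U)\le CB, \tag{8}$$
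$$\|v-r\|_-\le C(\varepsilon\|\Delta\|+\nu_U),\qquad \|r_U-\Delta_U\|\le(\delta+C\varepsilon)\|\Delta_U\|+C\nu_U, \tag{9}$$
$$cm-C\nu_U^2\le E-E_{\rm o}\le C(m+\nu_U^2),\qquad \|\hat\theta-\theta_{\rm o}\|^2\le C(m+\nu_U^2). \tag{10}$$

*Proof:* For small $c_0$, (3) gives $\|M_{UU}\|\le2$ and $\|M\|\le\operatorname{tr}M\le2p\le2\varepsilon^2\ell^2$. Since $M$ is positive semidefinite, its $(U,U^c)$ block has norm at most $(\|M_{UU}\|\|M\|)^{1/2}\le2\varepsilon\ell$. Thus
$$\|W^{-1}MW^{-1}-M_{UU}\|\le4\varepsilon. \tag{11}$$
This gives the first bound in (7), and also
$$\vartheta'K_q\vartheta\ge(1-\delta)\|\vartheta_U\|^2+\tfrac14\eta^2\ell^2\|\vartheta_{U^c}\|^2-4\varepsilon\|\vartheta\|_+^2.$$
The second bound follows, and the third follows from it by duality.

For $j\notin U$ we have $\Delta_j=-r_j/\lambda_j^2$. By (11),
$$\ell\|\Delta_{U^c}\|\le C\|r_{U^c}\|/\ell\le C\varepsilon(\|\Delta\|_++\nu).$$
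For small $c_0$ this gives $\|\Delta\|_+\le C(\|\Delta_U\|+\nu_U)$. The bounds on $r,v,w$ follow from their definitions and (7). Also $\|\theta_q\|_+\le C\|G_q\theta_{\rm o}+\xi_q\|_-\le CB$, which completes (8).

To obtain (9), apply (3), (8) and (11) to $v-r=(H_q-G_q)\Delta+\zeta_q-\xi_q$ and to $r=G_q\Delta+\xi_q$.

Next, $E-E_{\rm o}=\langle\frac12\Delta'H_q\Delta+\zeta_q'\Delta\rangle$. Here $|\zeta_q'\Delta|\le\nu_U\|\Delta\|_+$ and
$$(1-\delta-\varepsilon)\|\Delta_U\|^2-4\varepsilon\|\Delta\|_+^2\le\Delta'H_q\Delta\le C\|\Delta\|_+^2.$$
With (8) and Young's inequality, this proves the first part of (10). The second follows from (7), (8) and the identity $K_0(\hat\theta-\theta_q)=G_0\Delta+\xi_0-r$. ■

Call $T$ *admissible for $U$* if $\lambda_j^t\ge\eta\ell$ for all $j\notin U$ and $t<T$. Write $m_t$ and $g_j^t$ for the values at $\lambda^t$. Other quantities in sums over $t$ are also evaluated at $\lambda^t$.

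**Lemma 2.** [Descent]

If $T$ is admissible for $U$, then $\lambda^0,\dots,\lambda^T\in\Omega_U$, the values $E(\lambda^t)$ are nonincreasing, and
$$\sum_{t<T}\|\lambda^{t+1}-\lambda^t\|^2\le1,\qquad m_{t'}\le C(m_t+\nu_U^2)\quad(t\le t'\le T). \tag{12}$$

*Proof:* At a point of $\Omega_U$, differentiate along a line with unit direction, so that $\|\dot\Lambda\|\le1$. Then
$$K_q\dot\theta_q=-2\Lambda\dot\Lambda\theta_q,\qquad K_q\ddot\theta_q=-4\dot\Lambda\Lambda\dot\theta_q-2\dot\Lambda^2\theta_q.$$
The first equation gives
$$\|\Lambda\dot\theta_q\|^2\le\dot\theta_q'K_q\dot\theta_q\le2\|\Lambda\dot\theta_q\|\|\theta_q\|.$$
Hence $\|\dot\theta_q\|_++\|\Lambda\dot\theta_q\|\le CB$. The derivatives of the criterion are
$$\dot E=-\langle v'\dot\theta_q\rangle,\qquad \ddot E=\langle\dot\theta_q'H_q\dot\theta_q+4w'\dot\Lambda\Lambda\dot\theta_q+2w'\dot\Lambda^2\theta_q\rangle.$$
Thus $\|\nabla E\|$ and $\|\nabla^2E\|$ are at most $CB^2$ on $\Omega_U$.

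Each step has length at most $Cc_0\le\eta\ell/2$, so it stays in $\Omega_U$. Taylor's formula gives $E(\lambda^{t+1})\le E(\lambda^t)-\frac h2\|\nabla E(\lambda^t)\|^2$. By (8) and (10), the sum in (12) is at most $2h(E(\lambda^0)-E(\lambda^T))\le ChB^2\le1$. The last assertion follows from monotonicity and (10). ■

Define
$$\alpha=\frac{8h}{\ell^4},\qquad \pi_j^t=\Big(\frac{\lambda_j^t}{\ell}\Big)^4,\qquad J=\alpha\sum_{t<T}m_t,\qquad R=\varepsilon^2(1+J)+\nu_U^2\alpha T.$$
The next lemma shows that the budget $\pi_j^t$ decreases at rate $\langle r_j^2\rangle$, up to errors controlled over the whole run.

**Lemma 3.** [Balance law]

If $T$ is admissible for $U$, then
$$\pi_j^{t+1}=\pi_j^t-\alpha g_j^t+f_j^t,\qquad f_j^t\ge0, \tag{13}$$
for $t<T$, and
$$\sum_{t<T}\sum_{j=1}^pf_j^t+\alpha\sum_{t<T}\langle\|w\|_+^2+\|d_U\|^2\rangle\le CR. \tag{14}$$

*Proof:* By (2),
$$\|\lambda^{t+1}\|^2=\|\lambda^t\|^2-4h\langle w'r\rangle+\|\lambda^{t+1}-\lambda^t\|^2.$$
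By (7), (9) and Young's inequality,
$$w'r=w'K_qw-w'(v-r)\ge c\|w\|_+^2-C(\varepsilon^2\|\Delta\|^2+\nu_U^2).$$
Sum up to any $T'\le T$, multiply by $2/\ell^4$, and use (12):
$$\frac{2\|\lambda^{T'}\|^2}{\ell^4}+c\alpha\sum_{t<T'}\langle\|w\|_+^2\rangle\le\frac{2(p\ell^2+1)}{\ell^4}+C(\varepsilon^2J+\nu_U^2\alpha T)\le CR. \tag{15}$$
Since $\|d_U\|\le\|v-r\|_-+C\|w\|_+$, this and (9) bound the second sum in (14).

Expanding the fourth power and using (2) gives (13), with
$$f_j^t=6\tilde\lambda^2(\lambda_j^{t+1}-\lambda_j^t)^2/\ell^4$$
for some $\tilde\lambda$ between $\lambda_j^t$ and $\lambda_j^{t+1}$. By (15), $\tilde\lambda^2/\ell^4\le CR$. Now (12) bounds the first sum in (14). ■

**Lemma 4.** [Comparison of true and false regressors]

For $\lambda\in\Omega_U$ and every $F\subseteq U\setminus S$,
$$a\sum_{j\in S}g_j-\sum_{j\in F}g_j\ge cm-C\big(\nu_U^2+\langle\|d_U\|^2\rangle\big). \tag{16}$$

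*Proof:* For $j\notin S$ we have $r_j\Delta_j=-\lambda_j^2\theta_{q,j}^2\le0$. Therefore
$$\|r_U\|^2+\|\Delta_U\|^2-\|r_U-\Delta_U\|^2=2r_U'\Delta_U\le2r_S'\Delta_S\le\rho_1^{-1}\|r_S\|^2+\rho_1\|\Delta_U\|^2.$$
Rearrange, and use (8), (9) and $1-\rho_1>\delta^2$:
$$a\|r_S\|^2-\|r_{U\setminus S}\|^2\ge(1-\rho_1)\|\Delta_U\|^2-\|r_U-\Delta_U\|^2\ge c\|\Delta\|^2-C\nu_U^2.$$
The left side of (16) is thus at least $cm-C\nu_U^2-C\langle\|r_U\|\|d_U\|\rangle$. Since $\|r_U\|\le C(\|\Delta\|+\nu_U)$, Young's inequality gives (16). ■

### 3.3 Proof of Theorem 1

*Step 1: the budget inequality.* Let $T'\le T$ be admissible for some $U$, and compute $J$ and $R$ with horizon $T'$. Let $F\subseteq U\setminus S$ consist of indices released by time $T'$. Since $\pi_j^0=1$, $\pi_j^t\ge0$ and $\pi_j^{t_j}<\eta^4$, Lemma 3 gives
$$\alpha\sum_{t<T'}\sum_{j\in S}g_j^t\le s+CR,\qquad \alpha\sum_{t<t_j}g_j^t\ge1-\eta^4\quad(j\in F). \tag{17}$$
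Apply (16) at time $t$ to the set $\{j\in F:t<t_j\}$, multiply by $\alpha$, and sum. By (14) and (17),
$$cJ+(1-\eta^4)|F|\le as+CR.$$
We have $R\le\varepsilon^2J+5c_0k$. For small $c_0$, the term $C\varepsilon^2J$ is absorbed on the left, so
$$cJ+(1-\eta^4)|F|\le(a\rho+Cc_0)k. \tag{18}$$

*Step 2: few indices are released.* As long as $|U_t|<k$, the next iterate is well defined by Lemma 1. Suppose that $T'\le T$ is the first time with $|U_{T'}|\ge k$. Choose $U$ with $U_{T'-1}\subseteq U\subseteq U_{T'}$ and $|U|=k$. Then $T'$ is admissible for $U$, and $F=U\setminus S$ has at least $(1-\rho)k$ elements. For small $c_0$, (18) contradicts (6). Hence $|U_T|<k$.

*Step 3: proof of (4).* From now on take $U=U_T$ and horizon $T$. By (18),
$$J\le Ck,\qquad R\le C\varepsilon^2k+\nu_U^2\tau. \tag{19}$$
Let $T_1=\lfloor T/2\rfloor\ge T/3$. Averaging the second inequality of (12) over $t<T_1$ gives
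$$m_{T_1}+m_T\le C(J/\tau+\nu_U^2)\le Ck/\tau. \tag{20}$$
Now (10) proves (4).

*Step 4: proof of (5).* For $j\in S$, we have $\beta\le|\Delta_j|+|\theta_{q,j}|$, and so
$$\beta\min(1,\lambda_j^2)\le|\Delta_j|+|r_j|.$$
Square this at time $T_1$, sum over $S$, and average over folds. By (8) and (20),
$$\sum_{j\in S}\min(1,\pi_j^{T_1})\le\frac{Ck}{\beta^2\tau}.$$
Moreover, $g_j\ge-\langle d_j^2\rangle/4$, so Lemma 3 gives $\sum_{j\in S}(\pi_j^{T_1}-1)_+\le CR$. Thus the total budget left on $S$ at time $T_1$ is at most $C(k/(\beta^2\tau)+R)$.

Sum (13) over $j\in S$ and $T_1\le t<T$, and use (14) and (16) with $F=\emptyset$:
$$\alpha\sum_{T_1\le t<T}m_t\le C\Big(\frac{k}{\beta^2\tau}+R\Big).$$
Since $\alpha(T-T_1)\ge\tau/2$, inequalities (12), (19) and (10) bound the squared error by
$$C\Big(\nu_U^2+\frac{\varepsilon^2k}\tau+\frac k{\beta^2\tau^2}\Big).$$
Finally, $\varepsilon^2\nu^2\le\varepsilon^2k/\tau$, which gives (5). ■

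## 4. ACCURACY OF THE IDENTIFIED MODELS

### 4.1 ARX model structure

Let $\Gamma(i)$ be the autocovariances of the signal that enters the regressor. This signal is $(y,u)$, or just one component if $n_{\rm a}=0$ or $n_{\rm b}=0$. Its spectral density is normalized so that unit white noise has density $I$.

**Theorem 2.** [Sparse and oracle rates for ARX models]

Assume that:

- $(y,u)$ is a zero-mean stationary Gaussian process;
- $e(i)$ has variance $\sigma^2>0$ and is independent of the inputs and outputs before time $i$;
- the spectral density has all its eigenvalues in $[1-\delta_0,1+\delta_0]$, for some $\delta_0<1$.

There are $c_1,C_1>0$, depending only on $\delta_0$ and $Q$, such that the following holds. Let $p\ge3$, $\gamma\ge\log p$, $T\ge2$ and $h\le c_1(\|\theta_{\rm o}\|+\sigma)^{-2}$. Put $\tau=8hT/\ell^4$ and $\tau_\star=c_1N/(\sigma^2\gamma)$.

(i) If $N\ge C_1s\gamma^4$, $\ell^2\ge C_1p$ and $\tau\in[\tau_\star/2,\tau_\star]$, then with probability at least $1-10Qe^{-\gamma}$,
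$$\|\hat\theta(\lambda^T)-\theta_{\rm o}\|^2\le C_1\frac{\sigma^2s\gamma}{N}.$$

(ii) Suppose that $\sum_{i\in\mathbb Z}|i|\,\|\Gamma(i)\|\le M_0$ and $\beta\ge\sigma\gamma^2/\sqrt N$. If $N\ge C_1s\gamma^6$, $\ell^2\ge C_1p\gamma^2$ and $\tau\in[\tau_\star/(2\gamma),\tau_\star/\gamma]$, there is an event $\mathcal A$ of probability at least $1-10Qe^{-\gamma}$ such that
$$\mathbb E\big[\|\hat\theta(\lambda^T)-\theta_{\rm o}\|^2\,\mathbf 1_{\mathcal A}\big]\le C_2\frac{\sigma^2s}{N}.$$
Here $C_2$ depends only on $\delta_0$, $Q$ and $M_0$.

After a common rescaling of $y$ and $u$, the spectral assumption allows any finite condition number. Feedback is allowed. The choices of $\ell$, $h$ and $T$ do not use $s$, $S$ or $\beta$. Least squares on the true support has asymptotic mean squared error $\sigma^2/N$ times the trace of the inverse covariance of the $s$ true regressors. This is at least $\sigma^2s/(2N)$, so (ii) has the oracle order.

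The difficulty in (ii) is that $U_T$ depends on the noise and may contain false regressors. The next lemma will show that most of them lie near the true lags. It uses a commutator in the manner of Combes and Thomas (1973).

**Lemma 5.** [Location of the released indices]

Under the assumptions of Theorem 1, let $U=U_T$. Let $\Psi=\operatorname{diag}(\psi_j)$, with $0\le\psi_j\le\bar\psi$ and $\psi_j=0$ on $S$. If $\|(\Psi G_q-G_q\Psi)_{UU}\|\le M_1$ for $1\le q\le Q$, then
$$\sum_{j\in U}\psi_j^2\le C\big(M_1^2k+\bar\psi^2(\varepsilon^2k+\nu^2\tau)\big). \tag{21}$$

*Proof:* Put $\varphi=(\Psi G_q-G_q\Psi)\Delta+\Psi\xi_q$, so that $\Psi r=G_q\Psi\Delta+\varphi$. Since $\Psi\theta_{\rm o}=0$, we also have $\Psi r=-\Lambda^2\Psi\Delta$. Hence $K_q\Psi\Delta=-\varphi$. As $\Psi$ commutes with $W$, (7) and (11) give
$$\|(\Psi r)_U\|\le C\|\varphi\|_-\le C\big((M_1+\varepsilon\bar\psi)\|\Delta\|_++\bar\psi\nu\big).$$
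By (8) and (19), $\alpha\sum_{t<T}\langle\|\Delta\|_+^2\rangle\le Ck$. Thus $\alpha\sum_{t<T}\langle\|(\Psi r)_U\|^2\rangle$ is bounded by the right side of (21).

For $j\in U\setminus S$, (17) gives $1-\eta^4\le\alpha\sum_{t<T}\langle2r_j^2+d_j^2\rangle$. Multiply by $\psi_j^2$, sum over $j$, and apply (14) and (19). ■

The second ingredient adapts the restricted isometry argument of Krahmer et al. (2014) to correlated signals. Let $\Sigma=\mathbb E[x(i)x'(i)]$, so that $\|\Sigma-I\|\le\delta_0$.

**Lemma 6.** [Sample covariances]

Under the assumptions of Theorem 2, let $M=\frac1n\sum x(i)x'(i)$ over a fixed set of $n$ times. If $0<\varepsilon\le1$ and $n\ge C\varepsilon^{-2}k\gamma^4$, with $C$ absolute, then with probability at least $1-2e^{-\gamma}$,
$$\max_{|V|\le k}\|(M-\Sigma)_{VV}\|\le\varepsilon/2.$$

*Proof:* We use Theorem 3.1 and inequality (2.1) of Krahmer et al. (2014). Consider a set of matrices with Frobenius radius $d_F$, spectral-norm radius $d_2$, and spectral-norm covering numbers $\mathcal N(x)$. Put $\mathcal J=\int_0^{d_2}\sqrt{\log\mathcal N(x)}\,dx$. For a standard Gaussian vector $Z$ and $x>0$, the bound
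$$\sup_A\big|\|AZ\|^2-\mathbb E\|AZ\|^2\big|\le C(\mathcal J^2+\mathcal Jd_F+d_Fd_2)+x \tag{22}$$
fails with probability at most
$$2\exp\Big(-c\min\Big\{\frac{x^2}{d_2^2(\mathcal J+d_F)^2},\frac{x}{d_2^2}\Big\}\Big).$$

We may assume $k\le p$. Write the stacked signal samples as $PZ$, where $\|P\|^2\le2$. Then $n^{-1/2}(x'(i)\vartheta)_i=A_\vartheta Z$, with $A_\vartheta$ linear in $\vartheta$ and $\|A_\vartheta\|_F^2=\vartheta'\Sigma\vartheta$.

The two blocks of $\vartheta$ define filters of degree at most $p$. Let $|\vartheta|_\wedge$ be the largest modulus of their frequency responses on $8p$ equispaced frequencies. By Bernstein's inequality, the supremum over all frequencies is at most $2|\vartheta|_\wedge$. Hence $\|A_\vartheta\|\le Cn^{-1/2}|\vartheta|_\wedge$.

On the $k$-sparse unit vectors, this gives $d_F\le\sqrt2$ and $d_2\le C\sqrt{k/n}$. The norm $|\cdot|_\wedge$ is a maximum of $O(p)$ linear functionals with coefficients of modulus at most one. By Maurey's lemma (see Rudelson and Vershynin (2008)), the log-covering number of these vectors at radius $x$ is at most $Ckx^{-2}\log^2p$. For $x\le1$, a volume argument bounds it by $Ck\log(p/x)$. Integrating gives $\mathcal J\le C\sqrt{k/n}\log^2p$.

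Apply (22) with $x=\varepsilon/4$. Its right side is at most $\varepsilon/2$, and its failure probability is at most $2e^{-c\varepsilon^2n/k}\le2e^{-\gamma}$. ■

*Proof of Theorem 2:* Constants may now depend on $\delta_0$ and $Q$, and in the error bound of (ii) also on $M_0$. Set
$$\delta=\frac{1+\delta_0}2,\qquad \rho=\frac{1-\delta^2}2,\qquad k=\lceil s/\rho\rceil,\qquad \varepsilon_0=\min(c_0,1-\delta_0),\qquad c_1=\frac{c_0}{8Q}.$$
Take $\varepsilon=\varepsilon_0$ in (i) and $\varepsilon=\varepsilon_0/\gamma$ in (ii). Let $\mathcal G$ be the event that the conclusion of Lemma 6 holds for all $2Q+1$ data sets. On $\mathcal G$, condition (3) holds and all the sample covariances have diagonal entries at most $2$.

Consider $b\in\mathcal B$, computed from $n\ge N/Q$ samples. For every real $\chi$, successive conditioning gives
$$\mathbb E\exp\Big(\chi\sum_ix_j(i)e(i)-\tfrac12\chi^2\sigma^2\sum_ix_j(i)^2\Big)=1.$$
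Markov's inequality with $\chi=\pm x/(2\sigma^2)$ yields
$$\mathbb P(|b_j|>x,\ \mathcal G)\le2e^{-nx^2/(4\sigma^2)}. \tag{23}$$

Let $\mathcal A$ be the event that $\mathcal G$ holds and $b_j^2\le8Q\sigma^2\gamma/N$ for all $b$ and $j$. By a union bound, its complement has probability at most $4(2Q+1)e^{-\gamma}\le10Qe^{-\gamma}$. On $\mathcal A$, for $C_1$ large,
$$\nu^2\le8Q\sigma^2k\gamma/N\le\sigma^2,\qquad \nu^2\tau_\star\le c_0k.$$
Theorem 1 applies, and (4) proves (i).

For (ii), the last two terms of (5) are at most $C\sigma^2s/N$. It remains to bound $\|b_{U_T}\|^2$.

Let $D_j$ be the distance from the lag of regressor $j$ to the nearest lag of a regressor in $S$. Put $\psi_j=\sqrt{\log(1+D_j)}$, so that we may take $\bar\psi^2=\gamma$. The difference $|\psi_j-\psi_{j'}|$ is at most the difference of the two lags. Schur's test therefore gives $\|\Psi\Sigma-\Sigma\Psi\|\le2M_0$.

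On $\mathcal A$, Lemma 5 applies with $M_1=2M_0+\varepsilon\bar\psi\le2M_0+1$. Since $\nu^2\tau\le c_0k/\gamma$, it gives $\sum_{j\in U_T}\psi_j^2\le Cs$. Consequently,
$$\|b_{U_T}\|^2\le\frac{C\sigma^2s}{N}+\sum_{j=1}^p\Big(b_j^2-\frac{8\sigma^2\psi_j^2}{n}\Big)_+.$$
The last sum no longer involves $U_T$. By integrating (23), its expectation over $\mathcal G$ is at most
$$\frac{8\sigma^2}{n}\sum_{j=1}^pe^{-2\psi_j^2}=\frac{8\sigma^2}{n}\sum_{j=1}^p(1+D_j)^{-2}\le\frac{C\sigma^2s}{N},$$
because at most $4s$ indices share any one value of $D_j$. Summing over $b\in\mathcal B$ proves (ii). ■

### 4.2 OE model structure

Theorem 1 also applies to the instrumental-variable loss. Fix $p$, and suppose that on each fold, with probability one,
$$\Xi\to\Xi_\star,\qquad \frac1n\sum_iz(i)(y(i)-x'(i)\theta_{\rm o})\to0.$$
Suppose also that $\|(\Xi_\star\Xi_\star'-I)_{VV}\|<\delta$ for all $|V|\le k$, where $\delta^2+s/k<1$. Then (3) eventually holds with $\varepsilon=c_0$, and $\nu\to0$. For $\ell$ and $h$ as in Theorem 1, (4) gives consistency whenever $\tau\to\infty$ with $\nu^2\tau\le c_0k$.

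Unlike Proposition 4 of Maroni et al. (2024), this does not require the validation loss to have a unique minimizer. In particular, there may be fewer instruments than parameters. It does exclude $k$-sparse linear relations among the noise-free regressors, such as the pole–zero cancellations in their second example.

## 5. NOISE-FREE EXAMPLES

In this section $\nu=0$, and all the matrices $G_q,H_q$ equal one positive semidefinite matrix $G$, not necessarily generated by an ARX system.

### 5.1 Example 1: failure above the threshold

We use a matrix of the type employed by Davies and Gribonval (2009) and Cai and Zhang (2014) for $\ell_1$ minimization.

**Proposition 1.** [Sharpness]

Let $0<\rho\le3/4$ and $\sqrt{1-\rho}<\delta<1$. For all large $k$ and $s=\lfloor\rho k\rfloor$, there are a matrix $G$ satisfying (3) and a nonzero $s$-sparse vector $\theta_{\rm o}$ with the following property. For all $\ell$ and $h$, every well-defined estimate along (1) satisfies
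$$\|\hat\theta(\lambda^t)-\theta_{\rm o}\|^2\ge\tfrac12\|\theta_{\rm o}\|^2.$$

*Proof:* Put $\delta_\star=\sqrt{1-\rho}$ and $p=\lceil(1+\delta_\star)k\rceil$, so that $p\ge2s$. Take
$$\theta_{\rm o}=\mathbf 1_S,\qquad \phi=\mathbf 1_S-\frac sp\mathbf 1,\qquad G=(1+\delta)\Big(I-\frac{\phi\phi'}{\|\phi\|^2}\Big).$$
Then $\|\phi\|^2=s(1-s/p)$ and $|\phi_j|\ge s/p$. For $|V|\le k$, the principal submatrix of $G$ on $V$ has eigenvalues at most $1+\delta$ and at least
$$(1+\delta)\frac{\|\phi_{V^c}\|^2}{\|\phi\|^2}\ge(1+\delta)\frac{s(p-k)}{p(p-s)}.$$
The right side tends to $(1+\delta)(1-\delta_\star)/(1+\delta_\star)>1-\delta$. Thus (3) holds for large $k$.

Both $G\mathbf 1$ and $G\theta_{\rm o}$ are multiples of $\mathbf 1$. If $\lambda$ is a nonzero multiple of $\mathbf 1$, then $\hat\theta$, $v$, $w$ and $\nabla E$ are multiples of $\mathbf 1$ too. All estimates therefore lie on this line, whose squared distance from $\theta_{\rm o}$ is $\|\phi\|^2\ge s/2$. ■

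### 5.2 Example 2: the limiting path

For $|A|\le k$, let $\theta^A$ minimize the unpenalized loss among vectors supported on $A$, and put $r^A=G(\theta_{\rm o}-\theta^A)$. Define a continuous, piecewise linear path by
$$\bar\pi_j(0)=1,\qquad \frac{d\bar\pi_j}{d\tau}=-\big(r_j^{A(\tau)}\big)^2,\qquad A(\tau)=\{j:\bar\pi_j(\tau)=0\}. \tag{24}$$
A regressor enters when its accumulated squared residual correlation reaches one. It is then fitted without shrinkage.

**Proposition 2.** [Large initial penalties]

Let $G$ satisfy (3) with $\delta^2+s/k<1$, and fix $h\le c_0\|\theta_{\rm o}\|^{-2}$, where $c_0$ corresponds to $\rho=s/k$. Then (24) is well defined for all $\tau$. At every $\tau>0$ where $A(\tau)$ does not jump,
$$\hat\theta(\lambda^{\lfloor\tau/\alpha\rfloor})\to\theta^{A(\tau)}\qquad\text{as }\ell\to\infty.$$

*Proof:* Fix a finite horizon in rescaled time and apply Section 3 with $\varepsilon=\sqrt p/\ell$. By (19), $R\to0$. The vectors $\hat\theta$ and $r=G\Delta$ are bounded by (8), and $d=-Gw$. Lemma 3 and the Cauchy–Schwarz inequality give
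$$\pi_j^t=1-\alpha\sum_{t'<t}r_j(\lambda^{t'})^2+o(1)$$
uniformly up to the horizon.

By the Arzelà–Ascoli theorem, every sequence $\ell\to\infty$ has a subsequence along which $\pi^{\lfloor\tau/\alpha\rfloor}$ converges uniformly to a continuous, nonnegative, nonincreasing path $\bar\pi$. We may also assume that $U_T$ is constant along the subsequence. The zero set $A(\tau)$ of $\bar\pi(\tau)$ is nondecreasing and contained in $U_T$, so it has fewer than $k$ elements.

Consider an open interval on which $A(\tau)=A$. For $j\notin A$ we have $|\lambda_j|\to\infty$, so $\hat\theta_j=r_j/\lambda_j^2\to0$. For $j\in A$, the function $\bar\pi_j$ is constant, so $r_j\to0$ in $L^2$ on the interval. Since $G$ is positive definite on $A$, it follows that $\hat\theta\to\theta^A$ in $L^2$. Hence $\bar\pi$ solves (24). That equation determines the path interval by interval, so the limit does not depend on the subsequence.

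Finally, the loss is monotone along the iterates and converges in $L^1$ to its value at $\theta^A$. It therefore converges at every point of the open interval. Together with $\hat\theta_{A^c}\to0$ and strict convexity on $A$, this gives pointwise convergence. ■

## 6. CONCLUSIONS

Started from large equal penalties, gradient descent on the multi-ridge cross-validation criterion releases only a few coefficients. When the folds agree on sparse vectors, this gives recovery up to the sharp isometry threshold of $\ell_1$ minimization. For Gaussian ARX systems satisfying Theorem 2(ii), it gives the error rate of an estimator that knows the true support.

The results do not assert exact support selection, and they do not cover the identity initialization on standardized data. The stopping time depends on the noise level and the conditioning. The iteration count in Theorem 2 is of order $p^2N(1+\|\theta_{\rm o}\|^2/\sigma^2)$ up to logarithms, and we have not tried to reduce it. Faster step-size rules and OE models with pole–zero cancellations are left for future work.
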